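# On the Asymptotic Normality of the Robbins–Monro Process under the Stroup–Braun Stopping Rule

Claude

*Autonomous unpublished manuscript*

**Summary.** We give a short proof of the theorem of Stroup and Braun [1982] that the studentized Robbins–Monro process, stopped by their $F$-statistic rule, is asymptotically Gaussian as the window length grows. As in their theorem, the errors are independent and identically distributed with finite fourth and zero third moment, and the regression function satisfies the usual convergence conditions and is linear at its root up to a quadratic remainder. The proof consists of one pathwise lemma and one application of Donsker's theorem. It covers step sizes $A/n$ whenever $2AM'(\theta)>1$, whereas the original requires $AM'(\theta)=1$.

## 1. Introduction

The procedure of Robbins and Monro [1951] estimates the root of a regression function but does not say when to stop sampling. Sielken [1973] stops when an estimated confidence interval is short enough. Stroup and Braun [1982] stop at the first time $N_k$ at which the mean square of the last $k$ responses is small relative to the estimated error variance. Their main result, Theorem 5, is that the stopped and studentized process is asymptotically Gaussian as $k\to\infty$. The difficulty is that $N_k/k$ converges only in distribution.

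Their proof passes through five lemmas, which compare several auxiliary processes and establish their joint convergence, and ends by removing a truncation of $N_k$. It also imports two substantial theorems: the invariance principle of McLeish [1976] for the Robbins–Monro process, and the consistency of the least squares slope, due to Lai and Robbins [1979, 1981].

The proof below needs neither theorem and no truncation. All that it quotes about stochastic approximation is that the iterates converge. We sum the recursion once, which reduces the iterate and the stopping statistic to sums of independent variables. We sum its square once, which gives the consistency of the slope. Three uncorrelated sums remain. One drives the iterate and the other two drive the stopping time, so Donsker's theorem makes the iterate and the stopping time independent in the limit. The convergence of $N_k/k$, which is Stroup and Braun's Theorem 4, is proved on the way, with a corrected limit (see Sect. 3.4).

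The idea that a zero third moment separates the stopping time from the iterate is Stroup and Braun's. Approximation of the iterate by a weighted sum goes back to Sacks [1958], with almost sure versions by Kersting [1977] and Ruppert [1982]. The logarithmic growth of the sum of squared deviations of the iterates is known from Lai and Robbins [1979]; see also Pelletier [1998]. Evaluating a joint functional limit at a random time is the method of Durrett and Resnick [1977], and is applied to fixed-width rules by Glynn and Whitt [1992] and by Blanchet, Glynn and Yang [2026]. The contribution here is a short derivation in which the facts needed are proved directly.

## 2. Background and Preliminary Results

### 2.1 Notation

We seek the root $\theta$ of $M(x)=0$. Starting from a constant $x_1$, we observe at step $n$ two responses $y_{n,i}=M(x_n)+\varepsilon_{n,i}$, $i=1,2$. Let $y_n$ be the mean of the two responses and $\varepsilon_n$ the mean of the two errors. The process is

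$$x_{n+1}=x_n-Ay_n/n .$$

The estimators of the error variance, the slope and the asymptotic variance are

$$s_n^2=\frac1{2n}\sum_{j\le n}(y_{j,1}-y_{j,2})^2,\qquad 
b_n=\frac{\sum_{j\le n}x_jy_j-n\bar x_n\bar y_n}{\sum_{j\le n}x_j^2-n\bar x_n^2},\qquad 
\hat\tau_n^2=\frac{A^2s_n^2}{2(2Ab_n-1)},$$

where $\bar x_n$ and $\bar y_n$ are averages over $j\le n$. The studentized iterate and the stopping time are

$$R_n=\frac{\sqrt n\,(x_{n+1}-\theta)}{\hat\tau_n},\qquad 
N_k=\inf\Big\{n\ge k:\ \sum_{j=n-k+1}^n y_j^2<kc_ks_n^2\Big\}.$$

A statistic that is undefined is given the value zero. The boundary $c_k$ is assumed to satisfy

$$\sqrt k\,(2c_k-1)\to\gamma\in\mathbb R. \tag{2.1}$$

This includes the boundary of Stroup and Braun's limit theorems (see Sect. 3.3).

We write $[t]$ for the integer part of $t$, and $\Rightarrow$ for weak convergence, in the Skorokhod space $D$ in the case of processes. Convergence in $D$ to a continuous path is the same as uniform convergence on compact sets.

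### 2.2 Assumptions

The following three conditions hold throughout.

**(M)** *$M$ is Borel measurable and differentiable at $\theta$, with $M(\theta)=0$ and $|M(x)|\le K(1+|x-\theta|)$ for some $K$. For each $\eta\in(0,1)$, the infimum of $(x-\theta)M(x)$ over $\eta<|x-\theta|<1/\eta$ is positive.*

**(A)** *$A>0$ and $\beta:=AM'(\theta)>\frac12$.*

**(E)** *The $\varepsilon_{n,i}$ are independent and identically distributed, with mean zero, variance $\sigma^2>0$ and finite fourth moment $\mu_4$.*

The main theorem needs two more.

**(M+)** *$M(x)=M'(\theta)(x-\theta)+O((x-\theta)^2)$ as $x\to\theta$.*

**(E+)** *$E\varepsilon_{1,1}^3=0$.*

Stroup and Braun's Theorem 5 assumes all of these, together with $\beta=1$.

We use the strong law, the law of the iterated logarithm for i.i.d. variables, the convergence of $L^2$-bounded martingales, the continuous mapping theorem, and the following two classical results.

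*Blum's theorem* [1954]. Under (M), (A) and (E), $x_n\to\theta$ a.s.

*Donsker's theorem in Lindeberg's form* (Jacod and Shiryaev [2003], Theorem VIII.3.33). For each $k$, let $\xi_{k1},\xi_{k2},\ldots$ be independent, centered, square integrable random vectors. Suppose that for every $t\ge 0$ the covariance matrix of $\sum_{j\le kt}\xi_{kj}$ tends to $C(t)$, where $C$ is continuous, and that $\sum_{j\le kt}E(|\xi_{kj}|^2;|\xi_{kj}|>\eta)\to0$ for every $\eta>0$. Then these partial sum processes converge weakly in $D[0,\infty)$ to the continuous centered Gaussian process with independent increments and covariance matrix $C(t)$ at time $t$.

### 2.3 The Iterate and the Estimators of Variance and Slope

Put $\lambda=\sigma/\sqrt2$. Replacing $x$ by $(x-\theta)/(A\lambda)$ and dividing all responses by $\lambda$ changes none of $\beta$, $Ab_n$, $R_n$ and $N_k$. From now on we work in these units, so that

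$$\theta=0,\qquad A=1,\qquad M'(0)=\beta,\qquad \sigma^2=2,\qquad E\varepsilon_n^2=1 .$$

Let $S_n=\sum_{j\le n}j^{\beta-1}\varepsilon_j$.

**Lemma 1.** *Under (M), (A) and (E), almost surely:*

(a) $\sum_{j\le n}y_j^2=\sum_{j\le n}\varepsilon_j^2+o(\sqrt n)$;

(b) $s_n^2\to2$ *and* $b_n\to\beta$;

(c) *if (M+) also holds, then* $n^\beta x_{n+1}=-S_n+o(n^{\beta-1/2})$.

*Proof.* All estimates are almost sure, with constants that may depend on the sample path.

*Summing the recursion.* Define $\beta_j=\beta+O(1/j)$ by $j^\beta-(j-1)^\beta=\beta_jj^{\beta-1}$, and put $r_j=M(x_j)-\beta_jx_j$. The recursion reads $j^\beta x_{j+1}-(j-1)^\beta x_j=-j^{\beta-1}(\varepsilon_j+r_j)$. Hence

$$n^\beta x_{n+1}=-S_n-\sum_{j\le n}j^{\beta-1}r_j. \tag{2.2}$$

Let $\rho_n=(n^{-1}\log\log(n+2))^{1/2}$. Since $\beta>\frac12$, we have $n^\beta\rho_n\to\infty$ and $\sum_{j\le n}j^{\beta-1}\rho_j=O(n^\beta\rho_n)$. The law of the iterated logarithm gives $\sum_{j\le n}\varepsilon_j=O(n\rho_n)$, and summation by parts then gives $S_n=O(n^\beta\rho_n)$. By Blum's theorem and differentiability, $r_j=o(1)x_j$. So, with $K_n=\max_{j\le n}|x_j|/\rho_j$, (2.2) yields

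$$|x_{n+1}|/\rho_{n+1}\le C+o(1)K_n$$

for some finite $C$. For large $n$ the right side is at most $C+K_n/2\le\max(2C,K_n)$. Thus $K_n$ is bounded, that is,

$$x_n=O(\rho_n). \tag{2.3}$$

Under (M+) it follows that $r_j=O(x_j^2+|x_j|/j)=o(j^{-1/2})$, and (2.2) gives (c).

*The cross terms.* Let $h_j$ be either $x_j$ or $M(x_j)$, and put $H_n=1+\sum_{j\le n}h_j^2$. The martingale $\sum_{j\le n}H_j^{-2/3}h_j\varepsilon_j$ has second moment at most $\int_1^\infty u^{-4/3}du=3$, so it converges. Summation by parts gives $\sum_{j\le n}h_j\varepsilon_j=O(H_n^{2/3})$. Since $M(x_j)=O(|x_j|)$, in both cases

$$\sum_{j\le n}h_j\varepsilon_j=O(1+V_n^{2/3}),\qquad\text{where } V_n=\sum_{j\le n}x_j^2 . \tag{2.4}$$

By (2.3), $V_n=O(\log^2n)$. Summing $y_j^2-\varepsilon_j^2=M(x_j)^2+2M(x_j)\varepsilon_j$ now gives (a). It also follows from (2.4) that

$$\sum_{j\le n}x_jy_j=(\beta+o(1))V_n+O(1). \tag{2.5}$$

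*Summing the squared recursion.* We have $jx_{j+1}^2-(j-1)x_j^2=x_j^2-2x_jy_j+y_j^2/j$, and so

$$2\sum_{j\le n}x_jy_j-V_n=\sum_{j\le n}y_j^2/j-nx_{n+1}^2 .$$

By (a) and the strong law, $\sum_{j\le n}y_j^2\sim n$. By summation by parts and (2.3), the right side above is therefore asymptotic to $\log n$. Then (2.5) gives $(2\beta-1)V_n\sim\log n$.

On the other hand, $\bar x_n$ and $\bar y_n$ are $O(\rho_n)$, by (2.3) and the law of the iterated logarithm. The centering terms $n\bar x_n\bar y_n$ and $n\bar x_n^2$ in $b_n$ are thus $O(\log\log n)=o(V_n)$, and (2.5) gives $b_n\to\beta$. Finally, $s_n^2\to2$ by the strong law, because $y_{j,1}-y_{j,2}=\varepsilon_{j,1}-\varepsilon_{j,2}$. ∎

## 3. Properties of the Stopping Rule $N_k$

### 3.1 Weak Convergence of the Stopping Time

Let $X$, $P$ and $Q$ be independent continuous centered Gaussian processes with independent increments, whose variances at time $t$ are respectively

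$$\frac{t^{2\beta-1}}{2\beta-1},\qquad t,\qquad \frac{(\mu_4/\sigma^4-1)\,t}{2}.$$

Thus $P$ and $Q$ are Brownian motions, and $Q$ may vanish identically. For $t\ge1$ put

$$Z(t)=(Q+P)(t)-(Q+P)(t-1)-\frac{(Q-P)(t)}{t}-\gamma .$$

For a path $z$ let $\psi(z)=\inf\{t\ge1:z(t)<0\}\in[1,\infty]$, and set $T=\psi(Z)$. Finally, let $X_k(t)=k^{1/2-\beta}S_{[kt]}$.

**Theorem 1.** *Under (M), (A), (E) and (2.1), $N_k/k\Rightarrow T$, and $T$ is a.s. finite and nondegenerate. If (E+) also holds, then $(X_k,N_k/k)\Rightarrow(X,T)$, where $X$ and $T$ are independent.*

*Proof.* Put $p_j=\varepsilon_{j,1}\varepsilon_{j,2}/2$ and $q_j=(\varepsilon_{j,1}^2+\varepsilon_{j,2}^2)/4-1$. Then

$$\varepsilon_j^2=1+q_j+p_j,\qquad \tfrac12s_n^2=1+\frac1n\sum_{j\le n}(q_j-p_j). \tag{3.1}$$

The vectors $(\varepsilon_j,p_j,q_j)$ are i.i.d. and centered. Their coordinates have variances $1$, $1$ and $(\mu_4/\sigma^4-1)/2$, and

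$$Ep_jq_j=E\varepsilon_jp_j=0,\qquad E\varepsilon_jq_j=\tfrac14E\varepsilon_{1,1}^3 .$$

Let $(P_k,Q_k)(t)=k^{-1/2}\sum_{j\le kt}(p_j,q_j)$. Under (E+), Donsker's theorem gives

$$(X_k,P_k,Q_k)\Rightarrow(X,P,Q).$$

Lindeberg's condition holds because the weights $k^{1/2-\beta}j^{\beta-1}$ and $k^{-1/2}$, $j\le kt$, tend to zero uniformly and have bounded sums of squares. Without (E+), omit the first coordinate here and in the rest of the proof.

For $t\ge1$ and $n=[kt]$, define

$$Z_k(t)=k^{-1/2}\Big(\sum_{j=n-k+1}^ny_j^2-kc_ks_n^2\Big),$$

so that $N_k/k=\psi(Z_k)$. By Lemma 1(a, b), (2.1) and (3.1),

$$Z_k(t)=(Q_k+P_k)(t)-(Q_k+P_k)(t-1)-\frac kn(Q_k-P_k)(t)-\gamma+o(1)$$

a.s., uniformly on compact sets. Hence $(X_k,Z_k)\Rightarrow(X,Z)$. The asserted convergence follows once we show that $\psi$ is a.s. continuous at $Z$.

The map $\psi$ is continuous at every continuous path $z$ such that $\min_{[1,a]}z\ne0$ for all rational $a\ge1$. Indeed, this minimum is then negative for rational $a>\psi(z)$ and positive for rational $a<\psi(z)$, and each such inequality survives a perturbation that is uniformly small on $[1,a]$.

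To see that $Z$ has this property, we use the standard device of splitting off an independent normal shift (compare Ylvisaker [1968]). Fix $a$ and write $P(t)=P^0(t)+t\xi$ on $[0,a]$, where $\xi=P(a)/a$ is independent of $(P^0,Q)$. On $[1,a]$ we get $Z=Z^0+2\xi$, where $Z^0$ depends only on $(P^0,Q)$. So $\min_{[1,a]}Z$ has a density and is a.s. nonzero.

It remains to check the properties of $T$. At integer times $j$, the increments $(Q+P)(j)-(Q+P)(j-1)$ are i.i.d. nondegenerate normal variables, while $(Q-P)(j)/j\to0$. Thus $\liminf_jZ(j)=-\infty$ and $T<\infty$ a.s. Since $Z(1)=2P(1)-\gamma$,

$$\Pr\{T=1\}=\Pr\{2P(1)<\gamma\}\in(0,1). \tag{3.2}$$

Finally, $T$ is a function of $(P,Q)$ and so is independent of $X$. ∎

### 3.2 The Asymptotic Normality of the Stopped Process

Let $G$ be the continuous centered Gaussian process on $(0,1]$ with

$$EG(s)G(t)=(s/t)^{\beta-1/2},\qquad s\le t .$$

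Fix $m\in(0,\infty]$ and put $\nu_k=\min(N_k,mk)$. Finite $m$ is included only to recover the original formulation, which uses

$$W_n(u)=n^{1/2-\beta}[nu]^\beta(x_{[nu]+1}-\theta),\qquad 
\hat\tau_n(u)=\hat\tau_{[nu]}\,u^{Ab_{[nu]}-1/2},\qquad 
\Phi_k(t)=\frac{t\nu_k}{mk}.$$

Part (iii) below, for $\beta=1$, is Stroup and Braun's Theorem 5. Part (ii) is the consequence on which their confidence intervals rest.

**Theorem 2.** *Assume (M), (M+), (A), (E), (E+) and (2.1), and let $0<\delta<1$. As $k\to\infty$:*

(i) *the process $t\mapsto R_{[t\nu_k]}$ converges weakly to $G$ in $D[\delta,1]$;*

(ii) *the stopped iterate satisfies*

$$\frac{\sqrt{N_k}\,(x_{N_k}-\theta)}{\big[A^2s_{N_k}^2/\{2(2Ab_{N_k}-1)\}\big]^{1/2}}\Rightarrow\mathcal N(0,1);$$

(iii) *for $m<\infty$, the process $W_{mk}(\Phi_k)/\hat\tau_{mk}(\Phi_k)$ converges weakly to $G$ in $D[\delta,1]$.*

The point $t=0$ must be excluded, in the original statement as well: the ratio in (iii) is undefined there, and $G$ has no limit at zero.

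*Proof.* By Theorem 1, $\Pr\{N_k=\infty\}\to0$, so this event may be ignored. For a path $f$ and $0<a<\infty$, define

$$g(f,a)(t)=-\sqrt{2\beta-1}\,(at)^{1/2-\beta}f(at),\qquad \delta\le t\le1 .$$

The map $g$ is continuous at $(f,a)$ whenever $f$ is continuous. By Lemma 1(b), $\hat\tau_n^2\to1/(2\beta-1)$. Since $\nu_k\ge k\min(1,m)\to\infty$, Lemma 1(c) gives

$$R_{[t\nu_k]}=(1+o(1))\,g(X_k,\nu_k/k)(t)+o(1)$$

a.s., uniformly on $[\delta,1]$. By Theorem 1, the right side converges weakly to $g(X,\min(T,m))$.

For each fixed $a$, the process $g(X,a)$ is centered Gaussian with covariance

$$(as)^{1/2-\beta}(at)^{1/2-\beta}(as)^{2\beta-1}=(s/t)^{\beta-1/2},\qquad s\le t .$$

Its law is therefore that of $G$, whatever the value of $a$. As $T$ is independent of $X$, this proves (i).

For (ii), take $m=\infty$ and $t=1$ in (i). We may replace $x_{N_k+1}$ by $x_{N_k}$, because $\sum_{j\le n}y_j^2\sim n$ implies $\sqrt n\,(x_n-x_{n+1})=y_n/\sqrt n\to0$ a.s.

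For (iii), put $j=[t\nu_k]$. The ratio in question equals

$$R_j\,\Big(\frac{j}{t\nu_k}\Big)^{\beta-1/2}\,\Phi_k(t)^{\beta-Ab_j}.$$

The last two factors tend to one a.s., uniformly on $[\delta,1]$, since $Ab_j\to\beta$ and $\delta\min(1,1/m)\le\Phi_k(t)\le1$. So (iii) follows from (i). ∎

### 3.3 On the Boundary

Stroup and Braun's limit theorems use the boundary $c_k=\frac12+c\,(m/2k)^{1/2}$, their (3.17). It satisfies (2.1) with $\gamma=c\sqrt{2m}$. For practical use they suggest $c_k=\chi_k^2(p)/2k$, where $\chi_k^2(p)$ is the upper $p$-point of the chi-squared distribution. This satisfies (2.1) with $\gamma=\sqrt2\,z_p$, where $z_p$ is the corresponding normal point. Replacing $<$ by $\le$ in the definition of $N_k$ changes nothing, since the continuity argument for $\psi$ applies to either inequality.

A constant boundary $c\ne\frac12$ is a degenerate case. By Lemma 1 and the strong law, $\sum_{j=n-k+1}^ny_j^2/(ks_n^2)\to\frac12$ a.s., uniformly over $k\le n\le ak$, for each $a\ge1$. If $c>\frac12$, then $N_k=k$ for all large $k$. If $c<\frac12$ and $m<\infty$, then $\nu_k=mk$ for all large $k$. In both cases $\nu_k/k$ tends to a positive constant, and the proof of Theorem 2 gives (i) and (iii). It also gives (ii) when $c>\frac12$.

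### 3.4 Remarks

The term $(Q-P)(t)/t$ in $Z$ is the fluctuation of the variance estimator. It is missing from the limit (3.16) of Stroup and Braun [1982], where $\sqrt k\,(1-\sigma^2/s_i^2)$ is discarded by letting $i\to\infty$. In the relevant range, however, $i$ is of the same order as $k$, and this quantity does not tend to zero.

For normal errors their limit would give $\sqrt2\,P(1)$ in place of $2P(1)$ in (3.2). The factor $2$ agrees with the asymptotic variance $4/k$ of the $F_{k,k}$ distribution. The extra term changes the law of $T$, but it is independent of $X$, so their conclusion of asymptotic normality stands.

A one-page correction appeared as Stroup and Braun [1984]. We have not been able to consult it and claim no priority for this observation. All references to their theorems and equations are to the 1982 text.
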